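\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\V}{V_\psi}

\title{Lipschitz-Free Mirror Descent Methods with the Optimal Rate\\ for Every Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimate for the Lipschitz-free mirror descent method due to Yuan and Alkousa \cite{YA} contains the largest observed subgradient norm, which may be arbitrarily large in the absence of the Lipschitz condition. A method is presented for which this norm is replaced by a quantity that never exceeds it and is bounded a priori, for every continuous convex function, every compact convex set and every norm. The resulting rate depends on the modulus of continuity and the oscillation of the objective, and on the asymmetry and the inradius of the set. None of these is an input of the method. A lower bound shows that the rate is optimal in all four jointly, up to an absolute constant, even among randomized methods. An extension to composite problems is also given.

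\medskip\noindent
\textbf{Keywords} Mirror descent $\cdot$ Time-varying step size $\cdot$ Non-Lipschitz convex optimization $\cdot$ Minkowski asymmetry $\cdot$ Lower complexity bound

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C25, 90C30, 90C60
\end{abstract}

\section{Introduction}

The mirror descent method goes back to Nemirovsky and Yudin \cite{NY}, and its proximal form to Beck and Teboulle \cite{BT}. For a Lipschitz convex objective $f$ on a compact convex set $Q$, its error after $N$ steps is $O(N^{-1/2})$. The dimension enters this bound only through the size of $Q$ as measured by the prox-function, which makes the method suitable for large problems.

Zhu et al.\ \cite{Zhu} obtained this rate for the projected subgradient method with time-varying step sizes and a family of weighted averages, under the name of weak ergodic convergence. They recently found the sharp constants for such step sizes \cite{Zhu26}. Xia et al.\ \cite{Xia} designed step sizes that can be analyzed without the Lipschitz condition, and Yuan and Alkousa \cite{YA} carried them over to mirror descent; see \cite{AS} for relatively strongly convex functions. The estimates in \cite{Xia,YA} are proportional to the largest subgradient norm along the trajectory. Hence they give no rate in advance when the subgradients blow up at the boundary of $Q$.

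The known a priori rates without the Lipschitz condition are mainly of three kinds. The first assumes a substitute bound on the subgradients, such as relative continuity \cite{Lu,AM}. The second uses normalized steps and the growth of $f$ on a full ball around a minimizer \cite{Nes04,Gri19,Nes23,DADA}. It requires $f$ to be finite on this ball, which in general is not contained in $Q$. The third applies to general convex functions. It gives the rate $N^{-1/2}$ with a constant inversely proportional to the radius of a ball inscribed in the domain or in a level set \cite{NY,Ren,Gri18}. On thin sets, such as high-dimensional boxes or ellipsoids with decaying axes, this constant grows with the dimension.

In this paper we determine the optimal rate in terms of the behavior of $f$ on $Q$ alone. Theorem \ref{thm:main} keeps the weak ergodic estimate of \cite{YA}, up to a factor arbitrarily close to one, and replaces the largest subgradient norm by a quantity that is bounded a priori. The Lipschitz rate and the inradius rate are both special cases. Beyond them, the theorem shows that bounded asymmetry of $Q$ is enough for a dimension-free rate, however thin $Q$ is and whatever the modulus of continuity of $f$. Theorem \ref{thm:lower} gives a matching lower bound, and Theorem \ref{thm:comp} treats composite problems.

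\section{Fundamentals for mirror descent without the Lipschitz condition}

Let $\mathbf E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We fix a compact convex set $Q\subset\mathbf E$ with more than one point, and a point $c$ in its relative interior. The prox-function $\psi$ is differentiable and $\sigma$-strongly convex on $Q$, so that
\[
 \V(y,z):=\psi(y)-\psi(z)-\ip{\nabla\psi(z)}{y-z}\ge\frac\sigma2\|y-z\|^2\qquad\forall y,z\in Q.
\]
For a continuous convex function $\varphi$ on $Q$, put $P_z(\varphi)=\arg\min_{y\in Q}\{\varphi(y)+\V(y,z)\}$. Elements of $\mathbf E^*$ are regarded as linear functions. The second prox theorem and the three-point identity combine into the following statement.

\begin{lemma}[{\cite[Chapter 9]{Beck}}]\label{lem:prox}
If $z\in Q$ and $z^+=P_z(\varphi)$, then
\[
 \varphi(z^+)-\varphi(u)\le \V(u,z)-\V(u,z^+)-\V(z^+,z)\qquad\forall u\in Q.
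\]
\end{lemma}

Let $f:Q\to\mathbb R$ be convex and continuous. It has a subgradient $\nabla f(x)\in\partial f(x)$ at every relative interior point $x$, and our methods query only such points. Let a number $\Omega>0$ and a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ satisfy
\begin{equation}\label{eq:mod}
 |f(x)-f(y)|\le\min\{\Omega,\ \omega(\|x-y\|)\}\qquad\forall x,y\in Q.
\end{equation}
This is no restriction: by compactness, such a pair exists with $\omega(t)\to0$ as $t\to0$.

The geometry of $Q$ enters through its \emph{asymmetry at scale} $\rho>0$,
\[
 a(\rho)=\min\{a>0:\ c+d/a\in Q\ \text{ for all } d\in Q-Q \text{ with } \|d\|\le\rho\}.
\]
Suppose that $c-Q\subset s(Q-c)$, and that $Q$ contains the ball of radius $r$ around $c$ in its affine hull. Then $Q-Q\subset(1+s)(Q-c)$, and therefore
\begin{equation}\label{eq:a}
 a(\rho)\le\min\{1+s,\ \rho/r\}.
\end{equation}
The smallest such $s$ is the Minkowski asymmetry of $Q$ about $c$; see \cite{BF}. If $Q$ is symmetric about $c$, then $a(\rho)\le2$ at every scale.

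Following Nesterov \cite{Nes23}, we measure a subgradient by its effect on the prox step. For $z\in Q$ and $g\in\mathbf E^*$, let
\begin{equation}\label{eq:nu}
 \nu_\rho(z,g)=\max_{y\in Q}\frac{\ip{g}{z-y}}{\rho/2+\V(y,z)/(\sigma\rho)}.
\end{equation}
The denominator is at least $\|y-z\|$, so $0\le\nu_\rho(z,g)\le\|g\|_*$. For $G>0$ and $\gamma=\sigma\rho/G$, the inequality $\nu_\rho(z,g)\le G$ is equivalent to
\begin{equation}\label{eq:FY}
 \gamma\ip{g}{z-y}\le \V(y,z)+\frac{\sigma\rho^2}{2}\qquad\forall y\in Q.
\end{equation}
This inequality will take the place of the Fenchel--Young inequality. It can be tested with one prox step. Thus $\nu_\rho(z,g)$ is found by a one-dimensional search without oracle calls, which we take to be exact, as in \cite[Eq.~(2.13)]{Nes23}.

The next lemma bounds $\nu$ when the subgradient is taken at a point moved from $z$ toward $c$.

\begin{lemma}\label{lem:nu}
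Let $\rho'\ge\rho>0$, $a\ge a(\rho)$, $z\in Q$, $\mu>0$, $x=(z+\mu c)/(1+\mu)$ and $g\in\partial f(x)$. Then
\begin{align}
 \rho\,\nu_{\rho'}(z,g)&\le 2a\bigl(\Omega+\ip{g}{x-c}\bigr),\label{eq:nu1}\\
 \rho\,\nu_{\rho'}(z,g)&\le \frac{2\,\omega(\theta\rho)}{\theta}\qquad\text{whenever }\ 0<\theta\le\frac{\mu}{(1+\mu)a}.\label{eq:nu2}
\end{align}
\end{lemma}

\begin{proof}
Let $y$ attain the maximum that defines $\nu_{\rho'}(z,g)$, and put $\lambda=\max\{1,\|z-y\|/\rho\}$. The denominator in \eqref{eq:nu} is at least $\max\{\rho'/2,\|z-y\|\}\ge\lambda\rho/2$. Hence the vector $d=(z-y)/\lambda$ satisfies
\[
 d\in Q-Q,\qquad \|d\|\le\rho,\qquad \rho\,\nu_{\rho'}(z,g)\le2\ip gd.
\]
Since $c+d/a\in Q$, the subgradient inequality gives $\ip{g}{c+d/a-x}\le\Omega$, and \eqref{eq:nu1} follows. For $\theta$ as in \eqref{eq:nu2}, we have
\[
 x+\theta d=\frac1{1+\mu}\,z+\frac{\mu}{1+\mu}\Bigl(c+\frac{\theta(1+\mu)}{\mu}\,d\Bigr)\in Q.
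\]
Therefore $\theta\ip gd\le f(x+\theta d)-f(x)\le\omega(\theta\rho)$.
\end{proof}

\section{Optimal Lipschitz-free mirror descent method for constrained problem}

We first study the problem
\begin{equation}\label{eq:problem}
 \min_{x\in Q}f(x).
\end{equation}
Let $x^*$ be a minimizer. We make the same assumption as \cite{YA}.

\begin{assumption}\label{ass}
A number $R>0$ is known such that $\V(x^*,x)\le R$ for all $x\in Q$.
\end{assumption}

Throughout, we write $\rho_k=\sqrt{2R/(\sigma k)}$.

\subsection{Absence of an a priori rate for the step sizes in \cite{YA}}

The method of \cite{YA} is $x^{k+1}=P_{x^k}(\gamma_k\nabla f(x^k))$ with
\[
 \gamma_k=\frac{\sqrt{2\sigma R}}{k^{b/2}\max_{j\le k}j^{(1-b)/2}\|\nabla f(x^j)\|_*},\qquad b\in[0,1].
\]
By \cite[Theorem 1]{YA}, for each $m\ge-1$ a weighted average $\widehat x$ of the iterates satisfies
\begin{equation}\label{eq:YA}
 f(\widehat x)-f(x^*)\le\sqrt{\frac R{2\sigma}}\cdot
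 \frac{N^{\frac{m+1}2}+\sum_{k=1}^Nk^{\frac{m-1}2}}{\sum_{k=1}^Nk^{\frac m2}}\cdot\max_{k\le N}\|\nabla f(x^k)\|_*.
\end{equation}
The last factor reflects the actual behavior of the method, since one large subgradient shortens all later steps.

\begin{example}
Take $Q=[0,1]$, $\psi(x)=x^2/2$, $R=1/2$ and $f(x)=x-\sqrt x$. Then $f(x)-f(x^*)=(\sqrt x-1/2)^2$. From $x^1=1/2$ the method moves to $x^2=0$, where no subgradient exists. From a small $x^1>0$ it moves to $x^2=1$, and all step sizes are at most $\gamma_1=1/|f'(x^1)|$. Now fix $N\ge2$ and let $x^1\to0$. Then $\gamma_1\to0$, and since $|f'|\le1/2$ on $[1/4,1]$, the points $x^2,\dots,x^N$ tend to $1$. The error of the uniform average ($m=0$) tends to $(\sqrt{1-1/N}-1/2)^2>1/25$. So, even for this one function, there is no rate that is uniform in the starting point.
\end{example}

\subsection{Mirror descent method with adaptive retraction}

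Algorithm \ref{alg:main} makes its mirror steps from a point $z$, but queries the oracle at a point retracted from $z$ toward $c$. A deeper retraction improves the bound \eqref{eq:nu2} and costs more in function value. The method balances the two effects by means of an estimate $G$ of the size of the subgradients and a lower estimate $W$ of $f(c)-f(x^*)$. It starts from
\[
 G_0=\nu_{\rho_1}(c,\nabla f(c)).
\]
Taking $y=x^*$ in \eqref{eq:nu} and using $R=\sigma\rho_1^2/2$, we get
\begin{equation}\label{eq:G0}
 f(c)-f(x^*)\le\rho_1G_0.
\end{equation}
If $G_0=0$, then $c$ is optimal, so we assume $G_0>0$.

\begin{algorithm}[ht]
\caption{Mirror Descent Method with Adaptive Retraction.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $c$, $R$ and a constant $\kappa\in(0,1/4]$. Set $z=c$, $G=G_0$, $W=0$.
\FOR{$k=1,2,\dots$}
\WHILE{$x^k$ is undefined and $G<2\sqrt k\,G_0$}
\STATE $\mu=\kappa\rho_kG/\max\{W,\rho_kG\}$, \quad $x=(z+\mu c)/(1+\mu)$,
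\STATE $g=\nabla f(x)$, \quad $p=\ip g{x-c}$, \quad $\nu=\nu_{\rho_k}(z,g)$.
\STATE Apply the first rule whose condition holds:
\STATE \quad(R1) if $-p>2\max\{W,\rho_kG\}$, set $W\leftarrow-p$;
\STATE \quad(R2) if $G<\nu\le\kappa\mu p/\rho_k$, set $z\leftarrow P_z(\sigma\rho_k\,g/\nu)$;
\STATE \quad(R3) if $\nu>2G$, set $G\leftarrow2G$;
\STATE \quad(R4) otherwise set $G\leftarrow\max\{G,\nu\}$, then $z\leftarrow P_z(\sigma\rho_k\,g/G)$ and $x^k=x$.
\ENDWHILE
\STATE If $x^k$ is undefined, set $x^k=c$. In either case, set $G_k=G$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call one pass through the inner loop a \emph{trial}; it makes one oracle call. The method uses neither function values nor the horizon $N$. Some of its ingredients are classical. Retraction toward a center is used for bounded convex functions in \cite{FKM}. Rule (R2) treats a large outward subgradient like a violated constraint, in the spirit of the switching scheme \cite{Pol} and of the treatment of general convex problems in \cite{NY}.

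The rate will be expressed through
\begin{equation}\label{eq:E}
 \cE(\rho,a)=\min\left\{a\Omega,\ \inf_{0<\theta\le1/a}\max\Bigl\{\theta a\Omega,\ \frac{\omega(\theta\rho)}\theta\Bigr\}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ be convex and continuous on $Q$, and let Assumption \ref{ass} hold. For every $N\ge1$, Algorithm \ref{alg:main} completes $N$ iterations with at most $(1+2\kappa)N+\log_2N+3$ oracle calls. For every $m\ge-1$, the point $\widehat x=\sum_{k=1}^Nk^{m/2}x^k\big/\sum_{k=1}^Nk^{m/2}$ satisfies
\begin{equation}\label{eq:main}
 f(\widehat x)-f(x^*)\le\sqrt{\frac R{2\sigma}}\cdot
 \frac{N^{\frac{m+1}2}+(1+4\kappa)\sum_{k=1}^Nk^{\frac{m-1}2}}{\sum_{k=1}^Nk^{\frac m2}}\cdot G_N.
\end{equation}
Moreover, let $M_N$ be the largest dual norm of the subgradients computed so far. Then, for every $a\ge a(\rho_N)$ and every pair $\Omega,\omega$ satisfying \eqref{eq:mod},
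\begin{equation}\label{eq:GN}
 G_N\le\min\Bigl\{M_N,\ \ 4(1+\kappa^{-2})\,\frac{\cE(\rho_N,a)}{\rho_N}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The values $G$ and $W$ never decrease. In every trial $z-x=\mu(x-c)$, so
\begin{equation}\label{eq:split}
 0\le f(x)-f(x^*)\le\ip g{x-x^*}=\ip g{z-x^*}-\mu p.
\end{equation}
Also $-p\le f(c)-f(x)$. Hence at all times
\begin{equation}\label{eq:W}
 W\le f(c)-f(x^*)\le\min\{\Omega,\rho_1G_0\}.
\end{equation}

\emph{Step 1: one iteration.} The steps in (R2) and (R4) have the form $z^+=P_z(\gamma g)$, where $\gamma=\sigma\rho_k/G'$ and $G'\ge\nu$. By Lemma \ref{lem:prox} and \eqref{eq:FY},
\begin{equation}\label{eq:step}
 \gamma\ip g{z-x^*}\le \V(x^*,z)-\V(x^*,z^+)+\frac{\sigma\rho_k^2}2.
\end{equation}
In (R2), inequality \eqref{eq:split} gives $\gamma\ip g{z-x^*}\ge\gamma\mu p\ge\sigma\rho_k^2/\kappa$. So this rule decreases $\V(x^*,z)$ by at least $\sigma\rho_k^2(1/\kappa-1/2)$, and it is used only finitely often in iteration $k$, say $n_k$ times.

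Consider the first $N$ iterations. After the $j$-th use of (R1) we have $W>2^j\rho_NG_0$, so $j\le\frac12\log_2N$ by \eqref{eq:W}. Before the $j$-th use of (R3) we have $2^{j-1}G_0\le G<2\sqrt N G_0$, so $j\le2+\frac12\log_2N$. In particular, every iteration terminates.

Let $V_k$ be the value of $\V(x^*,z)$ at the start of iteration $k$, and put $\gamma_k=\sigma\rho_k/G_k$. We claim that
\begin{equation}\label{eq:key}
 \gamma_k\bigl(f(x^k)-f(x^*)\bigr)+\sigma\rho_k^2\Bigl(\frac1\kappa-\frac12\Bigr)n_k
 \le V_k-V_{k+1}+\frac{1+4\kappa}2\,\sigma\rho_k^2.
\end{equation}
The term with $n_k$ is covered by the decrease in the (R2) steps. If the iteration ends with (R4), then the condition of (R1) failed in the last trial, so $-\mu p\le2\kappa\rho_kG_k$. The claim then follows from \eqref{eq:split} and \eqref{eq:step}. Otherwise $x^k=c$ and $G_k\ge2\sqrt kG_0$. In this case \eqref{eq:G0} gives $f(c)-f(x^*)\le\rho_kG_k/2$, and the claim holds again.

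\emph{Step 2: summation.} Since $0\le V_k\le R$, every non-decreasing sequence $w_k\ge0$ satisfies
\[
 \sum_{k=1}^Nw_k(V_k-V_{k+1})\le w_1V_1+\sum_{k=2}^N(w_k-w_{k-1})V_k\le Rw_N.
\]
First take $w_k=k^{m/2}/\gamma_k=k^{(m+1)/2}G_k/\sqrt{2\sigma R}$. Multiplying \eqref{eq:key} by $w_k$, dropping the term with $n_k$ and summing, we obtain
\[
 \sum_{k=1}^Nk^{\frac m2}\bigl(f(x^k)-f(x^*)\bigr)
 \le\sqrt{\frac R{2\sigma}}\Bigl(N^{\frac{m+1}2}G_N+(1+4\kappa)\sum_{k=1}^Nk^{\frac{m-1}2}G_k\Bigr).
\]
Jensen's inequality and $G_k\le G_N$ give \eqref{eq:main}.

Next take $w_k=1/(\sigma\rho_k^2)=k/(2R)$ and drop the first term of \eqref{eq:key}. This gives
\[
 \Bigl(\frac1\kappa-\frac12\Bigr)\sum_{k=1}^Nn_k\le(1+2\kappa)N,
\]
so $\sum_kn_k\le2\kappa N$, because $\kappa\le1/4$. Adding the call at $c$, the uses of (R1) and (R3), and at most $N$ uses of (R4), we get the stated number of calls.

\emph{Step 3: the bound on $G_N$.} We have $G_0\le\|\nabla f(c)\|_*$, and an increase of $G$ never takes it above $\nu\le\|g\|_*$. Thus $G_N\le M_N$.

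Write $\rho=\rho_N$ and fix $\theta\in(0,1/a]$. Consider a trial of an iteration $k\le N$ in which $G$ increases, and let $G$ denote the value before the increase. The new value is at most $2G$. We have $\nu>G$, and since (R2) was not applied, $\kappa\mu p<\rho_k\nu$.

If $W\le\rho_kG$, then $\mu=\kappa$ and $\kappa p=\ip g{z-x}\le\Omega$. If $W>\rho_kG$, then $\mu=\kappa\rho_kG/W$, and hence $p<\kappa^{-2}W\nu/G$. In both cases $p\le\kappa^{-2}\Omega\nu/G$. Now \eqref{eq:nu1} with $\rho'=\rho_k$ gives $\rho\nu\le2a(1+\kappa^{-2})\Omega\nu/G$, that is,
\begin{equation}\label{eq:b1}
 \rho G\le2(1+\kappa^{-2})\,a\Omega.
\end{equation}

If $\rho G>\theta a\Omega$, then $W\le\Omega$ and $\theta a\le1$ imply $\kappa\theta a\le\mu\le\kappa$. So \eqref{eq:nu2} applies with $\kappa\theta/(1+\kappa)$ in place of $\theta$, and it gives $\rho G<\rho\nu\le2(1+\kappa^{-1})\omega(\theta\rho)/\theta$. Therefore, in any case,
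\begin{equation}\label{eq:b2}
 \rho G\le2(1+\kappa^{-1})\max\Bigl\{\theta a\Omega,\ \frac{\omega(\theta\rho)}\theta\Bigr\}.
\end{equation}
The value $G_0$ also satisfies \eqref{eq:b1} and \eqref{eq:b2}, by Lemma \ref{lem:nu} with $z=x=c$ and $\mu=\kappa$. Thus $G_N$ is at most twice a number that satisfies both inequalities. Since $\theta$ was arbitrary, \eqref{eq:GN} follows.
\end{proof}

For each fixed $m>-1$, the right-hand side of \eqref{eq:main} is $O(\rho_NG_N)$. For $m=0$ and $\kappa=1/4$ it is at most $\frac52\rho_NG_N$, and \eqref{eq:a} leads to the following explicit rate.

\begin{corollary}\label{cor}
Let $s$ and $r$ be as in \eqref{eq:a}, and put $a=\min\{1+s,\rho_N/r\}$. With $\kappa=1/4$, Algorithm \ref{alg:main} completes $N$ iterations with at most $5N$ oracle calls, and
\[
 f\Bigl(\frac1N\sum_{k=1}^Nx^k\Bigr)-f(x^*)\le170\,\min\{\Omega,\ \cE(\rho_N,a)\}.
\]
\end{corollary}

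\begin{remark}
The bound $G_N\le M_N$ recovers \eqref{eq:YA}, along the new trajectory, up to the factor $1+4\kappa$. For an $M$-Lipschitz function, letting $\theta\to0$ gives $\cE\le M\rho_N$. For every continuous convex function we have $\cE\le\Omega\rho_N/r$, which is the inradius rate of \cite{NY}. These cases are known. The new part of the rate is the infimum in \eqref{eq:E} for non-Lipschitz $\omega$. For bounded $s$ and $R/\sigma$, it tends to zero independently of $r$ and of the dimension whenever $\omega(0+)=0$.
\end{remark}

\begin{remark}\label{rem:ex}
Let $Q$ be symmetric about $c$, so that $a=2$ is admissible. If $\omega(t)=t\ln(e/t)$ near zero, the choice $\theta=\rho_N$ gives the rate $N^{-1/2}\ln N$. If $\omega(t)=Ht^\alpha$ with $0<\alpha<1$, equating the two terms of the maximum in \eqref{eq:E} gives the rate
\[
 (a\Omega)^{\frac{1-\alpha}{2-\alpha}}\,(H\rho_N^\alpha)^{\frac1{2-\alpha}}=O\bigl(N^{-\frac{\alpha}{4-2\alpha}}\bigr).
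\]
For instance, take $Q=[0,1]^n$, $\|x\|=\|x\|_2/\sqrt n$ and $\psi=\frac12\|\cdot\|^2$. Let $f$ be the sum of $-\frac1n\sum_i\sqrt{x_i}$ and a $1$-Lipschitz convex function. The inradius bound has order $\sqrt{n/N}$ and is trivial for $N\le n$, whereas Corollary \ref{cor} gives $O(\min\{\sqrt{n/N},N^{-1/6}\})$.
\end{remark}

\subsection{Optimality of the convergence rate}

We use the standard model of a local oracle \cite{NY}. A method knows $Q$, queries points of $Q$, and returns a point of $Q$. The oracle gives the same answer at $y$ for any two functions that agree on a neighborhood of $y$ in $Q$. For example, it may return $f(y)$ and the whole set $\partial f(y)$. Below, $B$ is the Euclidean unit ball and $\rho/0=\infty$.

\begin{theorem}\label{thm:lower}
Let $\omega$ be concave and non-decreasing with $\omega(0)=0$. Let $D>0$, $0<\Omega\le\omega(D)$, $s\ge1$, $0\le r\le D/8$ and $N\ge1$. Put
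\[
 \rho=D/\sqrt N,\qquad a=\min\{1+s,\rho/r\},\qquad \cE_0=\min\{\Omega,\cE(\rho,a)\}.
\]
In a Euclidean space of dimension polynomial in $N$ and $a\Omega/\cE_0$, there is a compact convex set $Q$ with
\[
 \operatorname{diam}Q\le D,\qquad -Q\subset sQ,\qquad rB\subset Q,
\]
that has the following property. For every randomized method making at most $5N$ calls to a local oracle, there is a continuous convex $f$ satisfying \eqref{eq:mod} for which the error of the output is at least $\cE_0/1024$ with probability at least $1/2$.
\end{theorem}

For such a set we may take $c=0$, $\psi=\frac12\|\cdot\|_2^2$ and $R=D^2/2$. Then $\rho_N=\rho$, and Theorem \ref{thm:lower} matches Corollary \ref{cor} up to an absolute constant.

The proof uses the classical maximum of shifted linear functions \cite{NY}, whose pieces are hidden by a random choice as in \cite{WS}. The new point is the feasible set. It is built so that steep pieces fit under the prescribed modulus $\omega$.

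\begin{proof}
By scaling we may assume $D=4$, so that $r\le1/2$. Concavity gives $\omega(\theta\rho)/\theta\ge a\,\omega(\rho/a)>0$ for $\theta\le1/a$, so $\cE_0>0$. Put
\[
 A=\frac\Omega8,\quad \varepsilon=\frac{\cE_0}{512},\quad T=5N+1,\quad
 \delta=\frac1{T+1}\min\Bigl\{\frac\varepsilon2,\frac{64\varepsilon^2}{aA}\Bigr\},\quad
 q=\Bigl\lceil\frac{24T^3\varepsilon^2}{\delta^2}\Bigr\rceil.
\]
Since $\cE_0\le\min\{\Omega,a\Omega\}$, we have $\varepsilon\le\min\{A,aA\}/64$. Also $\varepsilon/q\le\delta$.

\emph{Step 1: the construction.} Let $I=\{1,\dots,q\}^T$. Choose unit vectors $u_i\in\mathbb R^n$, $i\in I$, such that $|\ip{u_i}{u_{i'}}|\le1/q$ for $i\ne i'$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for some $n=O(Tq^2\ln q)$.

We work with points $y=(t,w,v)\in\mathbb R\times\mathbb R^{T\times q}\times\mathbb R^n$. The dimension is as claimed, because $\varepsilon/\delta=(T+1)\max\{2,a\Omega/\cE_0\}$. With $e_{j,l}$ the standard basis of $\mathbb R^{T\times q}$, define
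\[
 Y_i=\Bigl(1,\ \frac1{\sqrt T}\sum_{j=1}^Te_{j,i_j},\ u_i\Bigr),\qquad
 K=\operatorname{conv}\{Y_i:i\in I\},\qquad
 Q=\operatorname{conv}\bigl(K\cup(-K/s)\cup rB\bigr).
\]
Then $rB\subset Q\subset\sqrt3B$, so $\operatorname{diam}Q\le4$. The sets $-K$, $K/s$ and $rB$ all lie in $sQ$, so $-Q\subset sQ$.

For $i\in I$, write $\beta_j(y)=\sqrt T\,w_{j,i_j}$ for $1\le j\le T$, and $\beta_{T+1}(y)=\ip{u_i}v$. Define
\[
 \ell_0(y)=A(1-t)-\varepsilon,\qquad \ell_j(y)=-\varepsilon\beta_j(y)-j\delta\quad(1\le j\le T+1),\qquad
 f_i=\max_{0\le j\le T+1}\ell_j.
\]
On $Q$ we have $|t|\le1$, so $\min_Qf_i=f_i(Y_i)=-\varepsilon$.

\emph{Step 2: the function $f_i$ satisfies \eqref{eq:mod}.} Write $y\in Q$ as a convex combination of points of $K$, $-K/s$ and $rB$, with weights $\lambda_1,\lambda_2,\lambda_3$. Then $1-t\ge\lambda_2+\lambda_3/2$.

Let $1\le j\le T$. Checking the vertices of $K$ shows that $0\le\beta_j\le1$ and $-1/q\le\beta_j-\beta_{T+1}\le2$ on $K$. Both linear functions have norm at most $\sqrt{T+1}\le16/\rho$. Since $1/s\le2/a$ and $r/\rho\le1/a$,
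\[
 \frac{2\lambda_2}s+\frac{16r\lambda_3}\rho\le\frac{32(1-t)}a.
\]
It follows that on $Q$
\begin{equation}\label{eq:depth}
 -\beta_j(y)\le\frac{32(1-t)}a,\qquad \beta_{T+1}(y)-\beta_j(y)\le\frac1q+\frac{32(1-t)}a.
\end{equation}
The first inequality gives $\ell_j(y)\le A(1-t)/2$ for $1\le j\le T$. As $\ell_{T+1}\le\varepsilon$ on $Q$, we obtain $-\varepsilon\le f_i\le2A-\varepsilon$. So the oscillation of $f_i$ is at most $\Omega$.

Next we compare $f_i$ with the $A$-Lipschitz function $\bar f_i=\max\{\ell_0,\ell_{T+1}\}\le f_i$. Suppose that $f_i(y)>\bar f_i(y)$. Then $f_i(y)=\ell_j(y)$ for some $1\le j\le T$, and $A(1-t)/2\ge\ell_j(y)>A(1-t)-\varepsilon$. Hence $1-t<2\varepsilon/A$, and the second inequality in \eqref{eq:depth} yields
\[
 f_i(y)-\bar f_i(y)\le\ell_j(y)-\ell_{T+1}(y)\le\frac\varepsilon q+\frac{64\varepsilon^2}{aA}+T\delta\le\eta:=\frac{128\varepsilon^2}{aA}.
\]
Moreover, $f_i$ is Lipschitz with constant $\max\{A,L\}$, where $L=16\varepsilon/\rho$. Therefore, for $y,y'\in Q$ at distance $\xi\le4$,
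\begin{equation}\label{eq:two}
 |f_i(y)-f_i(y')|\le A\xi+\min\{L\xi,\eta\}.
\end{equation}
By concavity, $\omega(\xi)\ge\Omega\xi/4=2A\xi$. To handle the second term, take $\theta=\cE_0/(8a\Omega)\le1/a$. Substituting the definitions gives $\theta\rho=\eta/L$ and $\eta=\theta\cE_0/32$. Since $\theta a\Omega<\cE_0\le\cE(\rho,a)$, definition \eqref{eq:E} forces $\omega(\theta\rho)\ge\theta\cE_0\ge2\eta$. By concavity and monotonicity,
\[
 \omega(\xi)\ge\omega(\theta\rho)\min\{\xi/(\theta\rho),1\}\ge2\min\{L\xi,\eta\}.
\]
Thus the right-hand side of \eqref{eq:two} is at most $\omega(\xi)$.

\emph{Step 3: each query reveals at most one piece.} We may assume that the method makes exactly $T-1$ queries. Fix its random seed, and draw $i$ uniformly from $I$. Consider a simulated run in which the $k$-th query is answered for the function $f^{(k)}=\max\{\ell_0,\dots,\ell_k\}$. Let $y^1,\dots,y^{T-1}$ be the queries and $y^T$ the output. Then $y^k$ depends only on $i_1,\dots,i_{k-1}$, and $\|y^k\|^2\le3$.

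For $k\le j\le T$, averaging over $i_j$ gives $\mathbb E\,\beta_j(y^k)^2\le3T/q$. For $j=T+1$, condition on $i_1,\dots,i_{T-1}$. The $q$ remaining vectors $u_i$ have a Gram matrix of norm at most $2$, so $\mathbb E\,\beta_{T+1}(y^k)^2\le6/q\le3T/q$. There are at most $T^2$ pairs $(k,j)$ with $1\le k\le T$ and $k\le j\le T+1$. By Markov's inequality and the choice of $q$, with probability at least $1/2$ all of them satisfy $\varepsilon|\beta_j(y^k)|<\delta/2$. On this event,
\[
 \ell_k(y^k)>-(k+\tfrac12)\delta>\ell_j(y^k)\qquad(1\le k<j\le T+1).
\]
So $f_i=f^{(k)}$ near $y^k$, and by induction the run on $f_i$ coincides with the simulated run. Its output satisfies
\[
 f_i(y^T)-\min_Qf_i\ge\ell_T(y^T)+\varepsilon\ge\varepsilon-(T+\tfrac12)\delta\ge\frac\varepsilon2=\frac{\cE_0}{1024}.
\]
Averaging over the seed, we find a fixed $i$ for which this holds with probability at least $1/2$.
\end{proof}

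\begin{remark}
Taking $s=1$ and $r=0$ shows that the rates in Remark \ref{rem:ex} are optimal over symmetric sets. Since $\omega(\theta\rho)/\theta\ge\omega(\rho)$ for $\theta\le1$, the rate $O(N^{-1/2})$ holds uniformly over these sets only if $\omega(t)=O(t)$. The lower bound concerns the worst set with given $s$ and $r$. A particular set, or smoothness of $f$ around its minimizer as in \cite{Gri19,Nes23,DADA}, may allow a faster rate.
\end{remark}

\section{Mirror descent method with adaptive retraction for composite problem}

We now turn to the problem
\begin{equation}\label{eq:comp}
 \min_{x\in Q}F(x),\qquad F=f+h,
\end{equation}
where $h$ is convex and continuous on $Q$ and is handled through the prox step. In this section $x^*$ minimizes $F$, and $\Delta=F(c)-F(x^*)$. The modulus $\omega$ still refers to $f$ alone.

Algorithm \ref{alg:comp} omits rule (R2) and makes a prox step for $h$ before each query. This look-ahead step is borrowed from optimistic mirror descent \cite{RS}.

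\begin{algorithm}[ht]
\caption{Composite Mirror Descent Method with Adaptive Retraction.}\label{alg:comp}
\begin{algorithmic}[1]
\REQUIRE $c$, $R$, $\kappa\in(0,1/4]$ and any $G_0>0$. Set $z=c$, $G=G_0$, $W=0$.
\FOR{$k=1,2,\dots$}
\WHILE{$x^k$ is undefined}
\STATE $\gamma=\sigma\rho_k/G$, \quad $y=P_z(\gamma h)$, \quad $\mu=\kappa\rho_kG/\max\{W,\rho_kG\}$, \quad $x=(y+\mu c)/(1+\mu)$,
\STATE $g=\nabla f(x)$, \quad $p=\ip g{x-c}+h(x)-h(c)$, \quad $\nu=\nu_{\rho_k}(y,g)$.
\STATE If $-p>2\max\{W,\rho_kG\}$, set $W\leftarrow-p$;
\STATE else if $\nu>G$, set $G\leftarrow(1+\kappa)G$;
\STATE else set $z\leftarrow P_z(\gamma(g+h))$, $x^k=x$ and $G_k=G$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:comp}
Let $f$ and $h$ be convex and continuous on $Q$, and let Assumption \ref{ass} hold. For every $N\ge1$ and $m\ge-1$, Algorithm \ref{alg:comp} satisfies \eqref{eq:main} with $F$ in place of $f$. Let $M_N$ be the largest dual norm of the computed subgradients of $f$, and let $a\ge a(\rho_N)$. Then either $G_N=G_0$ or
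\begin{equation}\label{eq:GNc}
 G_N\le\min\left\{(1+\kappa)M_N,\ \ \frac4{\kappa\rho_N}\inf_{0<\theta\le1/a}\max\Bigl\{\theta a\Delta,\ \frac{\omega(\theta\rho_N)}\theta\Bigr\}\right\}.
\end{equation}
The number of oracle calls is at most $N+\log_{1+\kappa}(G_N/G_0)+\log_2\max\{1,\Delta/(\rho_NG_0)\}$.
\end{theorem}

\begin{proof}
In every trial $-p\le F(c)-F(x)\le\Delta$, so $W\le\Delta$. Within the first $N$ iterations, the $j$-th increase of $W$ makes it larger than $2^j\rho_NG_0$.

Suppose that $G$ increases in an iteration $k\le N$. Then $G<\nu\le\|g\|_*$. Let $0<\theta\le1/a$. If $\rho_NG>\theta a\Delta$, then $\kappa\theta a\le\mu\le\kappa$. Applying \eqref{eq:nu2} at the point $y$, with $\kappa\theta/(1+\kappa)$ in place of $\theta$, we get $\rho_NG<2(1+\kappa^{-1})\omega(\theta\rho_N)/\theta$. Since $2(1+\kappa)(1+\kappa^{-1})\le4/\kappa$, the new value $(1+\kappa)G$ obeys \eqref{eq:GNc}. Hence every iteration terminates. Each trial increases $W$, increases $G$ or ends an iteration, which gives the number of calls.

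Consider the last trial of iteration $k$, and let $z^+=P_z(\gamma(g+h))$. Two applications of Lemma \ref{lem:prox}, and \eqref{eq:FY} at the point $y$, give
\begin{align*}
 \gamma\bigl(\ip g{z^+-x^*}+h(z^+)-h(x^*)\bigr)&\le \V(x^*,z)-\V(x^*,z^+)-\V(z^+,z),\\
 \gamma\bigl(h(y)-h(z^+)\bigr)&\le \V(z^+,z)-\V(z^+,y),\\
 \gamma\ip g{y-z^+}&\le \V(z^+,y)+\sigma\rho_k^2/2.
\end{align*}
We have $y-x=\mu(x-c)$, and by convexity $h(y)-h(x)\ge\mu(h(x)-h(c))$. Thus
\[
 \gamma\bigl(\ip g{x-y}+h(x)-h(y)\bigr)\le-\gamma\mu p\le2\kappa\sigma\rho_k^2.
\]
Adding these four inequalities and using $f(x)-f(x^*)\le\ip g{x-x^*}$, we obtain
\[
 \gamma\bigl(F(x^k)-F(x^*)\bigr)\le \V(x^*,z)-\V(x^*,z^+)+\frac{1+4\kappa}2\,\sigma\rho_k^2.
\]
This is \eqref{eq:key} for $F$, with $n_k=0$. Step 2 of the proof of Theorem \ref{thm:main} now gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The composite result \cite[Theorem 2]{YA} requires $h\ge0$ and $-1\le m\le0$, and its estimate has an extra term proportional to $h(x^1)$. Theorem \ref{thm:comp} covers every $m\ge-1$ and has no such term, at the cost of a second prox step. Its a priori bound depends on $h$ only through $\Delta$, and a small $G_0$ costs only logarithmically many calls. It does not contain the term $a\Omega$ of \eqref{eq:E}. That term is available, with the oscillation of $F$, by applying Theorem \ref{thm:main} to $F$.
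\end{remark}

\section*{Conclusion}

We have turned the trajectory-dependent estimate of \cite{YA} into an a priori convergence rate under the same assumptions. The rate \eqref{eq:E} is attained with no knowledge of the horizon, the modulus of continuity, the oscillation, the asymmetry or the inradius. Already in the Euclidean setting, no method with a local oracle can improve its dependence on these parameters by more than an absolute constant. We have not tried to optimize this constant.

\end{document}
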